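# Three Nested Balls: A Short Proof of the Guarantee for Balancing Statistical and Computational Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized estimators have to be tuned from the data, and they can be computed only approximately. Taheri, Lim, and Lederer showed that a sequence of pairwise tests handles both issues at the price of a factor 3. The usual proofs of such results analyze the stopping point and the error in two separate calculations. In this paper, we read off both from one chain of three nested balls. The proof takes a few lines and covers every estimator that passes the tests. It streamlines Lepski's classical argument rather than replacing it, and we show that no proof can use fewer instances of the triangle inequality.

## I. Introduction

High-dimensional data are commonly analyzed with regularized estimators such as the lasso. The error bounds for these estimators require a tuning parameter above an unknown noise level, and they concern exact minimizers, whereas solvers return approximations.

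Taheri, Lim, and Lederer [1] address both difficulties with one algorithm. It moves from large to small tuning parameters and stops once a new approximate estimator is too far from an earlier one. Their main result [1, Theorem 1] says that the selected tuning parameter is at most the oracle one, and that the error is at most three times the oracle bound.

In this paper, we derive this result from a single observation: the region in which a comparison with a reliable estimator succeeds lies between two balls around the target. The inner ball controls the stopping point, and the outer ball controls the error.

### A. Related Work and Contributions

Selection by pairwise comparisons, and the argument behind its guarantees, are due to Lepski [2]; see Mathé [3] for a deterministic formulation. Chichignoud, Lederer, and Wainwright [4] brought the method to the lasso. The proof in [1, Appendix A] follows theirs: it bounds the selected tuning parameter by contradiction and then feeds that bound into a second calculation for the error.

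The shortest earlier proof we know, and the closest to ours, is that of Jain, Orlitsky, and Ravindrakumar [5, Lemma 3]. It concerns a slightly different rule without computational errors, but it adapts readily to the present setting. It avoids the contradiction and keeps the two calculations. Balls around estimators also appear in [5, Lemma 1] and, as intervals, in the work of Goldenshluger and Nemirovski [6]; there, they are intersected to define an estimator.

In Section II, we state the theorem of [1] with the same assumptions and constants. Its proof, in Appendix A, relies on no auxiliary result and simplifies the earlier ones in two ways.

1. One step, moving the center of a ball, is made forward and backward. The resulting display replaces both calculations.
2. The error is bounded for all estimators that pass the tests, wherever the algorithm stops. Hence, the relaxed guarantee [1, Lemma 10] needs no separate proof.

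The gain over [5] is modest and is one of organization: unfolded into individual triangle inequalities, our proof uses the same ones as the classical argument. By that count, it only ties with the known proofs. Appendix B shows that the count cannot be lowered.

In Section III, we cover variants of the algorithm, including a boundary case in which the statement printed in [1] fails. We also shorten the verification of the computational bound in regression.

### B. Notation

As in [1], bars mark exact estimators, and tildes mark their computed approximations. For a distance function $d$ on a set $\mathcal B$, we write
$$\mathbb B(x,t):=\{y\in\mathcal B: d(x,y)\le t\}.$$
"Increasing" is meant in the weak sense. For $\beta\in\mathbb R^p$, the vector $\beta_{\mathcal A}$ results from setting the coordinates outside $\mathcal A$ to zero.

## II. Methodology

This section describes the idea, the framework, and the guarantee.

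### A. Motivation

If the target were known, we would accept an estimator whenever it lies in a small ball around the target. The algorithm instead centers the ball at an earlier estimator and adds that estimator's error bound to the radius. If the error bound is valid, the new ball contains the ideal one, so no accurate estimator is lost.

Since distances are symmetric, we can move the center back to the target at the same price. Thus, no grossly inaccurate estimator is admitted either. The factor 3 consists of the original radius and the two moves.

### B. Statistical Framework

Let $\mathcal B$ be a set, $\beta^*\in\mathcal B$ the target, and $\mathcal R=\{r_1>\dots>r_M\}\subset\mathbb R$ a finite, non-empty set of tuning parameters. Each $r\in\mathcal R$ comes with an exact estimator $\bar\beta^r\in\mathcal B$ and a computed estimator $\tilde\beta^r\in\mathcal B$. The letters $r$ and $s$ denote elements of $\mathcal R$. The following is [1, Assumption 1].

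**Assumption 1 (Error bounds).** The function $d:\mathcal B\times\mathcal B\to[0,\infty)$ is symmetric and obeys the triangle inequality, the functions $f,g:\mathcal R\to[0,\infty)$ are increasing, and $r^*\in\mathcal R$ is such that
$$d(\bar\beta^r,\beta^*)\le f(r)\qquad\forall\, r\ge r^*,\tag{1}$$
$$d(\tilde\beta^r,\bar\beta^r)\le g(r)\qquad\forall\, r\ge r^*.\tag{2}$$

We set $h:=f+g$. The algorithm has access to $d$ and $h$ but not to $\beta^*$ or $r^*$.

### C. Method and Theoretical Results

We say that $s$ *passes* if
$$d(\tilde\beta^s,\tilde\beta^r)\le h(s)+h(r)\qquad\forall\, r>s.\tag{3}$$
In particular, $r_1$ always passes.

> **Algorithm 1: selection by pairwise tests**
>
> **Inputs:** $\mathcal R,d,f,g$. **Outputs:** $\hat r,\tilde\beta^{\hat r}$.
>
> For $j=1,\dots,M$: compute $\tilde\beta^{r_j}$; if $r_j$ passes, set $\hat r\leftarrow r_j$; otherwise, stop.

The outputs have the following properties.

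**Theorem 1 (Oracle guarantee).** *If Assumption 1 holds, then*
$$\hat r\le r^*,\tag{4}$$
$$d(\tilde\beta^{\hat r},\beta^*)\le 3f(r^*)+3g(r^*),\tag{5}$$
*and*
$$\mathbb E\bigl[d(\tilde\beta^{\hat r},\beta^*)\bigr]\le 3\,\mathbb Ef(r^*)+3\,\mathbb Eg(r^*).\tag{6}$$
*Moreover, every $s$ that passes satisfies*
$$d(\tilde\beta^{s},\beta^*)\le h(s)+2h(r^*).\tag{7}$$

The proof is in Appendix A. Inequalities (4)–(6) are the three claims of [1, Theorem 1]. In (6), the quantities are understood to be random variables, with Assumption 1 holding almost surely and the expectations taken in $[0,\infty]$.

One detail separates Algorithm 1 from the loop printed in [1, Algorithm 1]: that loop exits at $r_M$ before it can update the output. In other words, it is Algorithm 1 on the grid $\mathcal R\setminus\{r_M\}$. Theorem 1 applied to this smaller grid proves all three claims for the printed loop whenever $r^*\ne r_M$. If $r^*=r_M$, the printed loop cannot satisfy (4). We allow $r_M$ as an output, as do the implementations [1, Algorithms 2 and 3], so that no exception is needed.

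## III. Examples

We now turn to consequences and applications. Nothing in this section is used in the proof of Theorem 1.

### A. Variants of the Algorithm

*Early termination.* Every $s\ge\hat r$ passes. Hence, (7) gives
$$d(\tilde\beta^s,\beta^*)\le 3h\bigl(\max\{s,r^*\}\bigr),$$
which is [1, Lemma 10].

*Full search.* The rule of [5], formulated in metric spaces, selects the smallest $s$ that passes. This $s$ is at most $\hat r$, so (4) and (7) give the factor 3 again.

*The printed loop.* Take $\mathcal B=\mathbb R$ with the usual distance, $\mathcal R=\{4,1\}$, $r^*=1$, and $\beta^*=0$. Set $f(r)=g(r)=\bar\beta^r=r/2$ and $\tilde\beta^r=r$. Assumption 1 holds, but a loop that cannot output $r_M$ returns the tuning parameter $4$ and has error $4>3h(r^*)$. Thus, the boundary case affects the error bound as well.

### B. Regularized Regression

In regression, the statistical bound (1) comes from standard oracle inequalities. The computational bound (2) is verified in [1, Lemma 4] through two auxiliary lemmas and a further calculation. Here, too, one display suffices.

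Let $d$ be induced by a norm $\|\cdot\|$ on $\mathbb R^p$ with dual norm $\|\cdot\|^\dagger$, and let $\mathcal S$ be the support of $\beta^*$. As in [1], suppose that
$$\|\beta\|\le\|\beta\|^\dagger=\|\beta_{\mathcal S}\|^\dagger+\|\beta_{\mathcal S^c}\|^\dagger\qquad\forall\,\beta\in\mathbb R^p.$$
Let $L$ be a convex, differentiable loss based on $n$ samples, and let $\bar\beta^r$ minimize $\ell(\beta,r):=L(\beta)+r\|\beta\|^\dagger$.

**Lemma 2 (Computational bound).** *Let $r,z>0$ and $b\ge0$, and set $g(r):=\sqrt{b/(zn)}+r/(zn)$. Suppose that*
$$L(\bar\beta^r+\nu)-L(\bar\beta^r)-\langle\nabla L(\bar\beta^r),\nu\rangle\ge zn\bigl(\|\nu\|^\dagger\bigr)^2\tag{8}$$
*for all $\nu$ with $\|\nu\|>g(r)$ and*
$$\|\nu_{\mathcal S^c}\|^\dagger\le\|\nu_{\mathcal S}\|^\dagger+2\|\bar\beta^r_{\mathcal S^c}\|^\dagger+b/r.\tag{9}$$
*Then, $\ell(\tilde\beta,2r)\le\ell(\bar\beta^r,2r)+b$ implies $\|\tilde\beta-\bar\beta^r\|\le g(r)$.*

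The proof is in Appendix A. The conclusion is that of [1, Lemma 4], and the hypothesis is weaker: the coefficients 1 and 2 in (9) replace 3 and 4, and no curvature is required for small $\nu$. If $z$ is fixed and the tolerance $b$ is increasing in $r$, then $g$ is increasing, as Assumption 1 requires.

## IV. Discussion

The two conclusions of the guarantee, on the stopping point and on the error, are an inner and an outer estimate of the same ball. This view reduces the proof to one display and covers several stopping rules at once.

It also isolates the role of the assumptions. The statistical and computational errors matter only through their sum, and monotonicity enters only in the final comparison of $h(\hat r)$ with $h(r^*)$. In view of Appendix B, there is little left to remove from the selection argument itself.

## Appendix A: Proofs

We prove the theorem first and then the lemma on regression.

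**Proof [Theorem 1].** Let $r\ge r^*$. By (1) and (2), $d(\tilde\beta^r,\beta^*)\le h(r)$. By the triangle inequality, a ball can therefore only grow if its center moves from one of these two points to the other and $h(r)$ is added to its radius. Moving there and back gives, for every $s$,
$$\mathbb B\bigl(\beta^*,h(s)\bigr)\subseteq\mathbb B\bigl(\tilde\beta^r,h(s)+h(r)\bigr)\subseteq\mathbb B\bigl(\beta^*,h(s)+2h(r)\bigr).\tag{10}$$

If $s\ge r^*$, then $\tilde\beta^s$ is in the inner ball, hence in the middle ball for all $r>s$. So all such $s$ pass, which gives (4). If $s<r^*$ passes, then $\tilde\beta^s$ is in the middle ball for $r=r^*$. Either way, $\tilde\beta^s$ is in the outer ball for $r=r^*$, which is (7). Taking $s=\hat r$ and using $h(\hat r)\le h(r^*)$ gives (5), and taking expectations gives (6). ∎

**Proof [Lemma 2].** Set $\delta:=\tilde\beta-\bar\beta^r$ and $P:=\|\tilde\beta\|^\dagger-\|\bar\beta^r\|^\dagger$. Let $D$ be the left-hand side of (8) at $\nu=\delta$, so that $D\ge0$ by convexity. Since $\bar\beta^r$ is a minimizer, $-\nabla L(\bar\beta^r)/r$ is a subgradient of $\|\cdot\|^\dagger$ at $\bar\beta^r$. Hence, $\langle\nabla L(\bar\beta^r),\delta\rangle\ge-rP$, and
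$$b\ge\ell(\tilde\beta,2r)-\ell(\bar\beta^r,2r)=D+\langle\nabla L(\bar\beta^r),\delta\rangle+2rP\ge D+rP.\tag{11}$$

The triangle inequality on $\mathcal S$ and on $\mathcal S^c$ gives the standard estimate for decomposable norms (cf. [7])
$$P\ge\|\delta_{\mathcal S^c}\|^\dagger-\|\delta_{\mathcal S}\|^\dagger-2\|\bar\beta^r_{\mathcal S^c}\|^\dagger.$$
As $P\le b/r$ by (11), the vector $\delta$ satisfies (9).

Suppose that $\|\delta\|>g(r)$, and write $t:=\|\delta\|^\dagger$. Then, (8), (11), and $P\ge-t$ yield $b\ge znt\,\bigl(t-r/(zn)\bigr)$. But $t\ge\|\delta\|>g(r)$, so both $t$ and $t-r/(zn)$ exceed $\sqrt{b/(zn)}$. This gives $b>b$, a contradiction. ∎

## Appendix B: Additional Materials

We close by showing that the number of triangle inequalities in the proof of Theorem 1 is minimal.

Fix $k\ge2$, the grid $\mathcal R=\{0,1,\dots,k\}$ with $r^*=1$, and positive, increasing functions $f,g$. Let $\mathcal B$ consist of the distinct symbols $\beta^*$ and $\bar\beta^r,\tilde\beta^r$ for $r\in\mathcal R$. An *instance* is a constraint
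$$d(x,y)\le d(x,w)+d(w,y)$$
for specific $x,y,w\in\mathcal B$; its *left side* is $\{x,y\}$. A set $\mathcal T$ of instances is *sufficient* if (4) and (5) hold for every symmetric $d\ge0$ that satisfies (1), (2), and the instances in $\mathcal T$. The instances invoked by any proof of Theorem 1, specialized to this setting, form a sufficient set.

**Lemma 3 (Number of triangle inequalities).** *The minimal size of a sufficient set is $k(k+1)/2+1$.*

**Proof [Lemma 3].** We prove the upper bound in Step 1 and the lower bound in Steps 2–4.

*Step 1:* The proof of (4) and (5) in Appendix A uses $k$ instances for the bounds $d(\tilde\beta^r,\beta^*)\le h(r)$. It uses $k(k-1)/2$ instances for the first inclusion in (10) at the points $\tilde\beta^s$ with $1\le s<r$, and one for the second inclusion at $\tilde\beta^0$ with $r=1$. That the inner ball lies in the outer one requires no instance. The total is $k(k+1)/2+1$.

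*Step 2:* Let $\mathcal T$ be sufficient. Consider the tree on $\mathcal B$ with edges $\{\beta^*,\bar\beta^r\}$ of length $f(r)$ and $\{\bar\beta^r,\tilde\beta^r\}$ of length $g(r)$, and let $\rho$ be its path metric. Call an instance a *split of $\{x,y\}$ at $w$* if $w$ is an inner vertex of the path from $x$ to $y$. Let $\mathcal K$ be the smallest set of pairs that contains all edges and that contains $\{x,y\}$ whenever $\mathcal T$ has a split of $\{x,y\}$ at some $w$ with $\{x,w\},\{w,y\}\in\mathcal K$.

Set $d:=\rho+\varepsilon$ on pairs of distinct points outside $\mathcal K$, and $d:=\rho$ otherwise. Then, (1) and (2) hold. For small $\varepsilon>0$, so do all instances in $\mathcal T$:

- Instances with a repeated point are trivial.
- Splits are equalities for $\rho$. If the left side of a split in $\mathcal T$ is raised, then so is a term on the right, by the definition of $\mathcal K$.
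- The remaining instances are finitely many strict inequalities for $\rho$.

Therefore, $\hat r\le1$, which means that $1,\dots,k$ all pass. Since $\rho(\tilde\beta^s,\tilde\beta^r)=h(s)+h(r)$ for $s\ne r$, the set $\mathcal K$ contains the $k(k-1)/2$ pairs $\{\tilde\beta^s,\tilde\beta^r\}$ with $1\le s<r$. The points in each of these pairs are four edges apart.

*Step 3:* We find $k$ further pairs in $\mathcal K$ whose points are two or three edges apart and differ from $\tilde\beta^0$. If $\{\tilde\beta^r,\beta^*\}\in\mathcal K$ for all $r\ge1$, we take these pairs.

Otherwise, fix $r\ge1$ with $\{\tilde\beta^r,\beta^*\}\notin\mathcal K$. For each $s\ge1$ other than $r$, the pair $\{\tilde\beta^r,\tilde\beta^s\}$ entered $\mathcal K$ through a split at $\bar\beta^r$ or $\bar\beta^s$. Hence, $\mathcal K$ contains $\{\bar\beta^r,\tilde\beta^s\}$ or $\{\tilde\beta^r,\bar\beta^s\}$. This gives $k-1\ge1$ distinct pairs of points three edges apart. Any one of them entered $\mathcal K$ through a split, which supplies another pair of points two edges apart.

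*Step 4:* The $k(k+1)/2$ pairs from Steps 2 and 3 are in $\mathcal K$ and are not edges, so each is the left side of an instance in $\mathcal T$. The pair $\{\tilde\beta^0,\beta^*\}$ is one more left side. If it were not, we could raise $\rho$ on this pair alone to a value above $3h(1)$ while preserving (1), (2), and all instances in $\mathcal T$. Every tuning parameter would pass, so $\hat r=0$, and (5) would fail. Thus, $|\mathcal T|\ge k(k+1)/2+1$. ∎
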